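\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Sharp Nested MLMC Rates for Sequential Neural Posterior Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel Monte Carlo (MLMC) can remove the bias from the nested gradient estimators used in sequential neural posterior estimation. Its efficiency depends on how fast the antithetic corrections decay. For a bounded score and inner weights with a finite moment of order $s>2$, the main theorem of Yang, Xiong and He (2024) gives the decay exponents $1$ for the first moment and $\min(s,4)/2$ for the second. We give a short, self-contained proof. The correction is exactly a product of two bounded factors, each controlled by the error of an ordinary sample mean. This reduces the theorem to second and fourth moments of independent sums. The proof also raises the second exponent to $\min(s-1,2)$, with explicit constants. An example shows that this exponent is optimal, and that the moment must be taken under the law of the inner samples, as it is in the original proof.
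\end{abstract}

\section{Introduction}\label{sec:intro}

When a statistical model is available only as a simulator, its posterior can be learned by fitting a conditional density estimator to simulated data. Automatic posterior transformation (APT) \cite{apt} does this with parameters drawn from an adaptive proposal, at the price of an unknown normalizing constant in the loss. Yang, Xiong and He \cite{yxh} estimate this loss and its gradient by multilevel Monte Carlo (MLMC) \cite{giles} and its randomized versions \cite{rg}. The guarantees for their gradient estimators rest on \cite[Theorem~3.2]{yxh}. It states that the antithetic correction at level $\ell$ has first moment $\mco(2^{-\ell})$ and second moment $\mco(2^{-\ell\min(s,4)/2})$, provided that the score is bounded and the weights have a finite moment of order $s>2$.

Bounds of this kind have been obtained in several settings. The same exponent appears in Hironaka et al.\ \cite[Lemma~3.9]{hggt} for the value of sample information, in Ishikawa and Goda \cite{ig} for evidence estimation, and in Goda et al.\ \cite[Theorem~3.1]{ghkf} for experimental design. Shi and Cornish \cite{sc} prove finite variance for related estimators. The obstacle is that the correction consists of three ratios whose denominators may be small. The proof in \cite{yxh}, which follows \cite{ghkf}, separates the event on which a denominator is far from its mean. Off that event, it expands the correction into six terms and bounds them using H\"older's inequality and a quoted Marcinkiewicz--Zygmund inequality. It then makes a second pass for the first moment.

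We instead factor the correction. Both factors are bounded however small the denominators are, so one deterministic inequality holds on the whole sample space and serves for both moments. The exceptional event, the six-term expansion and the estimates of mixed moments all disappear. An elementary lemma, proved below, replaces the Marcinkiewicz--Zygmund inequality and gives the better exponent $\min(s-1,2)$. The ingredients are classical. The factorization is the rule for pooling two weighted averages. The bound on a single ratio is a standard device in importance sampling; see \cite[Theorem~2.1]{apss}. Truncating summands at the sample size is familiar from the law of large numbers; see \cite{bk}. Our contribution is the short proof obtained by combining them, together with the sharp exponent.

One hypothesis needs a correction. The statements in \cite{yxh} name the joint law of parameter and data in their moment conditions. The proof there applies the condition to inner samples, which are independent of the data, and \cite{hggt,ghkf} also state it for inner samples. We prove the theorem in this form. Under the joint law alone it is false, as we show by an example.

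Section~\ref{sec:nested} fixes the notation. Section~\ref{sec:mlmc} states the rates and proves the main theorem. Section~\ref{sec:example} gives the example, and Section~\ref{sec:remarks} closes with some remarks. The companion result for the loss, which the main proof does not use, is proved in Appendix~\ref{app:loss}.

\section{Nested APT}\label{sec:nested}

\subsection{Problem formulation}

We use the notation of \cite{yxh}, and $\|\cdot\|$ denotes the Euclidean norm. Let $p(\theta)$ be the prior, $\tilde p(\theta)$ the proposal and $p(x|\theta)$ the likelihood. Let $q_{F(x,\phi)}(\theta)$ be the density estimator, with $\phi\in\Phi\subset\mathbb{R}^d$. The \emph{outer sample} is $(\theta,x)\sim\tilde p(\theta)p(x|\theta)$. The \emph{inner samples} $\theta',\theta'_1,\theta'_2,\dots$ are independent and identically distributed (iid) with density $\tilde p$, and are independent of $(\theta,x)$. Put
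\[
g_\phi(x,\theta)=\frac{q_{F(x,\phi)}(\theta)}{p(\theta)},\qquad
Z(x,\phi)=\E[g_\phi(x,\theta')\mid x].
\]
Both are taken to be positive and finite, and $g_\phi$ is differentiable in $\phi$. Up to a constant, the APT loss is
\[
\mathcal L(\phi)=\E[-\log g_\phi(x,\theta)+\log Z(x,\phi)].
\]
We fix $\phi$ throughout. The moment conditions concern the inner weight
\begin{equation}\label{eq:W}
W=\frac{g_\phi(x,\theta')}{Z(x,\phi)},\qquad\text{which satisfies}\quad \E[W\mid x]=1.
\end{equation}

\subsection{Nested estimation}

With $M$ inner samples, the loss and its gradient are estimated by
\begin{align*}
\psi_{\phi,M}&=-\log g_\phi(x,\theta)+\log\frac1M\sum_{j=1}^M g_\phi(x,\theta'_j),\\
\rho_{\phi,M}&=-\nabla_\phi\log g_\phi(x,\theta)+\frac{\sum_{j=1}^M\nabla_\phi g_\phi(x,\theta'_j)}{\sum_{j=1}^M g_\phi(x,\theta'_j)}.
\end{align*}
Both estimators are biased in general. MLMC corrects them by a telescoping sum over increasing values of $M$.

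\section{Multilevel nested APT}\label{sec:mlmc}

\subsection{Rates for the antithetic corrections}

Let $M_\ell=2^\ell M_0$, and set $\Delta\psi_{\phi,0}=\psi_{\phi,M_0}$ and $\Delta\rho_{\phi,0}=\rho_{\phi,M_0}$. For $\ell\ge1$, the antithetic corrections are
\begin{align*}
\Delta\psi_{\phi,\ell}&=\psi_{\phi,M_\ell}-\tfrac12\big(\psi^{(a)}_{\phi,M_{\ell-1}}+\psi^{(b)}_{\phi,M_{\ell-1}}\big),\\
\Delta\rho_{\phi,\ell}&=\rho_{\phi,M_\ell}-\tfrac12\big(\rho^{(a)}_{\phi,M_{\ell-1}}+\rho^{(b)}_{\phi,M_{\ell-1}}\big).
\end{align*}
Here $(a)$ and $(b)$ refer to the first and second halves of the $M_\ell$ inner samples, and all terms share one outer sample. The next two theorems carry the same numbers as their counterparts in \cite{yxh}. The second is the main result.

\begin{theorem}\label{thm:loss}
If $\E[W^p]<\infty$ and $\E[|\log W|^q]<\infty$ for some $p,q>2$, then for $k=1,2$,
\[
\E\big[|\Delta\psi_{\phi,\ell}|^k\big]=\mco(2^{-\nu_k\ell}),\qquad
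\nu_k=\min\big((p-1)(1-k/q),\,k\big).
\]
\end{theorem}

\begin{theorem}\label{thm:grad}
Suppose that $\sup_{x,\theta}\|\nabla_\phi\log g_\phi(x,\theta)\|\le K$ for some $K\in(0,\infty)$, and that $\E[W^s]<\infty$ for some $s\ge2$. Let $r=\min(s-1,2)$. Then for every $\ell\ge1$,
\[
\E\big[\|\Delta\rho_{\phi,\ell}\|\big]\le\frac{8K\,\E[W^2]}{M_{\ell-1}},\qquad
\E\big[\|\Delta\rho_{\phi,\ell}\|^2\big]\le\frac{304K^2\,\E[W^{1+r}]}{M_{\ell-1}^{\,r}}.
\]
In particular, these moments are $\mco(2^{-\ell})$ and $\mco(2^{-r\ell})$.
\end{theorem}

A bound on the score in the maximum norm, as assumed in \cite{yxh}, gives $K$ after multiplication by $\sqrt d$. Also $r\ge\min(s,4)/2$, with strict inequality for $2<s<4$. Hence Theorem~\ref{thm:grad} contains the rates of \cite[Theorem~3.2]{yxh}.

The loss theorem of \cite{yxh}, which is adapted from \cite{ghi}, also assumes $(p-2)(q-2)\ge4$, that is, $p(q-2)/(2q)\ge1$. Since $p-1>p/2$, we then have $\nu_1=1$ and $\nu_2\ge\min(p(q-2)/(2q),2)$. Thus Theorem~\ref{thm:loss} contains the rates stated there.

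\subsection{Proof for Theorem~\ref{thm:grad}}\label{sec:proof}

We need one lemma on ordinary sample means.

\begin{lemma}\label{lem:mean}
Let $X$ be a random vector with $\|X\|\le W$, where $W$ is any random variable with $\E[W]=1$. Let $\overline X_n$ be the mean of $n$ iid copies of $X$, and put $D=\|\overline X_n-\E[X]\|$. Then for $0\le r\le2$,
\[
\E[D^2]\le\frac{\E[W^2]}{n},\qquad
\E[\min(D,D^4)]\le\frac{19\,\E[W^{1+r}]}{n^r}.
\]
\end{lemma}

\begin{proof}
The first bound follows from the formula for the variance of a mean. For the second, let $D_1$ and $D_2$ be defined like $D$, with $X$ replaced by $X_1=X\one_{\{W\le n\}}$ and $X_2=X\one_{\{W>n\}}$. Then $D\le D_1+D_2$. The function $\min(t,t^4)$ is increasing and $4$-Lipschitz on $[0,\infty)$, so
\[
\min(D,D^4)\le D_1^4+4D_2.
\]
The triangle inequality gives $\E[D_2]\le2\,\E[W\one_{\{W>n\}}]$.

Put $\xi=X_1-\E[X_1]$ and $\widehat W=W\one_{\{W\le n\}}$. For iid copies of $\xi$, expand $\|\sum_i\xi_i\|^4=\sum_{i,j,k,l}\langle\xi_i,\xi_j\rangle\langle\xi_k,\xi_l\rangle$. A term has mean zero unless its indices are all equal or form two pairs. Therefore
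\[
\E[D_1^4]\le\frac{\E[\|\xi\|^4]}{n^3}+\frac{3\,(\E[\|\xi\|^2])^2}{n^2}
\le\frac{16\,\E[\widehat W^4]}{n^3}+\frac{3\,(\E[\widehat W^2])^2}{n^2}
\le\frac{19\,\E[\widehat W^3]}{n^2}.
\]
The last step uses $\widehat W\le n$ and $(\E[\widehat W^2])^2\le\E[\widehat W]\,\E[\widehat W^3]\le\E[\widehat W^3]$. Adding the two parts,
\[
\E[\min(D,D^4)]\le19\,\E\big[W\min(W/n,1)^2\big]\le19\,\E\big[W(W/n)^r\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $n=M_{\ell-1}$ and $Y=K^{-1}\nabla_\phi\log g_\phi(x,\theta')$, so that $\|Y\|\le1$. Write $(A,U)$ and $(B,V)$ for the sample means of $(W,WY)$ over the two halves of the inner samples. With $\mu=\E[WY\mid x]$, the largest error of these four means is
\[
\delta=\max\big\{|A-1|,\ |B-1|,\ \|U-\mu\|,\ \|V-\mu\|\big\}.
\]
The outer score cancels from the correction, and what remains factors:
\begin{equation}\label{eq:product}
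\frac{\Delta\rho_{\phi,\ell}}{K}
=\frac{U+V}{A+B}-\frac12\Big(\frac UA+\frac VB\Big)
=\frac{A-B}{A+B}\cdot\frac{U/A-V/B}{2}.
\end{equation}
Both factors have norm at most $1$, because $A,B>0$, $\|U\|\le A$ and $\|V\|\le B$. Their norms are also at most $\delta$ and $2\delta$, respectively, because
\[
\frac{A-B}{A+B}=\frac{B(A-1)-A(B-1)}{A+B},\qquad
\frac UA-\mu=(U-\mu)+(1-A)\frac UA,
\]
and likewise for $V/B$. Hence, for every realization of the samples,
\begin{equation}\label{eq:pathwise}
\|\Delta\rho_{\phi,\ell}\|\le2K\min(1,\delta^2).
\end{equation}
Given $x$, Lemma~\ref{lem:mean} applies to each of the four entries of $\delta$, with $X=W$ or $X=WY$. Summing the four bounds and averaging over $x$ gives
\begin{equation}\label{eq:delta}
\E[\delta^2]\le\frac{4\,\E[W^2]}{n},\qquad
\E[\min(\delta,\delta^4)]\le\frac{76\,\E[W^{1+r}]}{n^r}.
\end{equation}
Since $\min(1,\delta^4)\le\min(\delta,\delta^4)$, both claims follow from \eqref{eq:pathwise} and \eqref{eq:delta}.
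\end{proof}

If one quotes the Marcinkiewicz--Zygmund inequality, as \cite{yxh} does, even Lemma~\ref{lem:mean} can be omitted for the original exponent. Applied to each coordinate given $x$, that inequality yields $\E[\delta^u]=\mco(n^{-u/2})$ for $2\le u\le s$. Taking $u=2$ and $u=\min(s,4)$ and using \eqref{eq:pathwise} then gives both original rates.

\subsection{Unbiased MLMC for APT}

Under the assumptions of Theorem~\ref{thm:grad}, let $1<\alpha<r$. Draw a level $L$, independently of all samples, with $\Prob(L=\ell)=w_\ell=(1-2^{-\alpha})2^{-\alpha\ell}$. The randomized gradient estimator of \cite{yxh} is $\Delta\rho_{\phi,L}/w_L$.

We have $\|\rho_{\phi,M}\|\le2K$ for all $M$, and the first moments of the corrections are summable. By telescoping, the strong law of large numbers and bounded convergence,
\[
\E[\Delta\rho_{\phi,L}/w_L]=\lim_{\ell\to\infty}\E[\rho_{\phi,M_\ell}]
=\E\Big[-\nabla_\phi\log g_\phi(x,\theta)+\frac{\E[\nabla_\phi g_\phi(x,\theta')\mid x]}{Z(x,\phi)}\Big].
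\]
This is $\nabla_\phi\mathcal L(\phi)$ when differentiation and expectation commute, as is assumed in \cite{yxh}. The second moment and the expected number of inner samples are
\[
\sum_{\ell\ge0}\frac{\E[\|\Delta\rho_{\phi,\ell}\|^2]}{w_\ell}\le\frac{C}{(1-2^{-\alpha})(1-2^{\alpha-r})},\qquad
\sum_{\ell\ge0}w_\ell M_\ell=M_0\frac{2^\alpha-1}{2^\alpha-2},
\]
where $C$ does not depend on $\alpha$. This is the calculation in \cite[Theorem~3.3]{yxh}, now valid on a larger range. For instance, a third moment of $W$ allows every $\alpha\in(1,2)$, while the earlier exponent allows $\alpha\in(1,3/2)$.

\section{Sharpness of the rates}\label{sec:example}

\textbf{A heavy-tailed model.} Fix $\beta>1$. Let the prior and the proposal be uniform on $(-1,1)$. Given $\theta$, let $x$ be uniform on $(0,1)$ if $\theta\ge0$ and on $(-1,0)$ otherwise. For $\phi\in\mathbb R$, define
\[
q_{F(x,\phi)}(\theta)\propto
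\begin{cases}
e^\phi,&t\ge0,\\
|t|^{-1/\beta},&t<0,
\end{cases}
\qquad t=\theta\operatorname{sign}(x).
\]
The normalizing factor does not depend on $x$, and $Z(x,\phi)=1$. The score is $\one_{\{t\ge0\}}-c(\phi)$ with $c(\phi)\in(0,1)$, so $K=1$ works for every $\phi$.

For the inner samples, the values of $t$ are iid uniform on $(-1,1)$. Thus $W$ equals a constant $\kappa=\kappa(\phi)>0$ on $\{t\ge0\}$, and $\Prob(W\ge y)$ is a positive multiple of $y^{-\beta}$ for large $y$. In particular, $\E[W^s]<\infty$ exactly when $s<\beta$.

\begin{proposition}\label{prop:lower}
In this model, for each $\phi$ there is $c_0>0$ such that, for $k=1,2$ and all large $\ell$,
\[
\E\big[|\Delta\rho_{\phi,\ell}|^k\big]\ge c_0\,2^{-(\beta-1)\ell},\qquad
\E\big[|\Delta\psi_{\phi,\ell}|^k\big]\ge c_0\,2^{-(\beta-1)\ell}.
\]
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{sec:proof}. Adding a constant to $Y$ does not change \eqref{eq:product}, so we may take $Y=\one_{\{t\ge0\}}$. Then $0\le U\le\kappa$, and $(B,V)\to(1,\kappa/2)$ in probability. Hence the event $\{B\le2,\ V/B\ge\kappa/3\}$ has probability tending to $1$. It is independent of the event $\{A\ge6\}$, and for some $c_1>0$ and all large $n$,
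\[
\Prob(A\ge6)\ge1-\big(1-\Prob(W\ge6n)\big)^n\ge c_1n^{1-\beta}.
\]
When both events occur, $T=(A-B)/(A+B)\ge1/2$ and $V/B-U/A\ge\kappa/6$. Then $|\Delta\rho_{\phi,\ell}|\ge\kappa/24$ by \eqref{eq:product}, and $\Delta\psi_{\phi,\ell}=-\frac12\log(1-T^2)\ge\frac12\log\frac43$.
\end{proof}

\textbf{The exponent.} Taking $\beta$ just above $s$ shows that the exponent $r$ in Theorem~\ref{thm:grad} cannot exceed $s-1$. Nor can it exceed $2$. Indeed, for $\beta>s\ge2$, the central limit theorem shows that the two factors in \eqref{eq:product}, each multiplied by $\sqrt n$, converge jointly to Gaussian variables with positive variances. So $n\Delta\rho_{\phi,\ell}$ converges in law to a variable that is almost surely nonzero, and Fatou's lemma gives $\liminf n^2\,\E[|\Delta\rho_{\phi,\ell}|^2]>0$. Thus $r=\min(s-1,2)$ is optimal for every $s\ge2$.

\textbf{The law in the moment condition.} For the outer sample, $t\ge0$ almost surely. Under the joint law $\tilde p(\theta)p(x|\theta)$, the ratio $g_\phi(x,\theta)/Z(x,\phi)$ is therefore the constant $\kappa$ and satisfies every moment condition. Yet for $\beta<2$, Proposition~\ref{prop:lower} shows that none of the four moments is $\mco(2^{-\ell})$. The hypotheses of \cite[Theorems~3.1 and~3.2]{yxh} must therefore be read as conditions on \eqref{eq:W}. This agrees with \cite[Appendix~A]{yxh}, where $g_\phi/Z-1$ is used as a centered summand of the inner mean.

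The joint-law condition does suffice for the gradient when $\Phi$ is convex, the score is bounded by $K$ throughout $\Phi$, and $q_{F(x,\phi^*)}(\theta)=p(\theta|x)$ for some $\phi^*\in\Phi$. To see this, write $W_\phi$ for the weight \eqref{eq:W}. Then $W_{\phi^*}$ is the density of the joint law with respect to the product of its marginals. Its moment of order $s$ under the joint law is therefore $\E[W_{\phi^*}^{s+1}]$. The score bound gives $W_\phi\le e^{2K\|\phi-\phi^*\|}W_{\phi^*}$, so Theorem~\ref{thm:grad} applies at every $\phi$ with $r=2$.

\section{Concluding remarks}\label{sec:remarks}

The decay of the antithetic gradient correction follows from the factorization \eqref{eq:product} and an elementary estimate for sample means. The argument gives the optimal exponent, and its constants involve the dimension only through $K$. It does not use the fact that $Y$ is a score, so it applies to self-normalized importance sampling of any bounded vector-valued function.

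Some limitations remain. As in \cite{yxh}, the score must be bounded, which is restrictive for neural density estimators, and the inner samples must be independent. We have not optimized the numerical constants, and we do not claim that the dependence on $q$ in Theorem~\ref{thm:loss} is sharp.

\appendix

\section{Proof for Theorem~\ref{thm:loss}}\label{app:loss}

The loss correction is unbounded, so here small values of $A$ and $B$ are treated separately, in the spirit of \cite{ghi}. Their probability is controlled by the lower-tail bound for nonnegative summands \cite{maurer}, whose short derivation we include.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Keep $n$, $A$ and $B$ from Section~\ref{sec:proof}, and now let $\delta=\max\{|A-1|,|B-1|\}$. Lemma~\ref{lem:mean} again gives \eqref{eq:delta}, with no assumption on the score. Write
\[
h=\Delta\psi_{\phi,\ell}=\log\frac{A+B}{2\sqrt{AB}}=\frac12\log\Big(1+\frac{(A-B)^2}{4AB}\Big)\ge0.
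\]
On the event $G=\{A\ge1/2,\ B\ge1/2\}$ we have $h\le\frac12\log(1+4\delta^2)$. Since $\log(1+t)\le\min(t,4t^{1/4})$ for $t\ge0$, it follows that $h\le2\delta^2$ and $h^2\le8\min(\delta,\delta^4)$ on $G$. By \eqref{eq:delta},
\begin{equation}\label{eq:good}
\E[h\one_G]=\mco(n^{-1}),\qquad \E[h^2\one_G]=\mco(n^{-\min(p-1,2)}).
\end{equation}

Next let $v=\E[W^2\mid x]$, which is finite almost surely. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives $\E[e^{-\lambda W}\mid x]\le e^{-\lambda+\lambda^2v/2}$ for $\lambda>0$. By Markov's inequality with $\lambda=1/(2v)$,
\[
\Prob(A<1/2\mid x)\le e^{n\lambda/2}\big(\E[e^{-\lambda W}\mid x]\big)^n\le e^{-n/(8v)}\le C_p\,(v/n)^{p-1},
\]
where $C_p$ depends only on $p$. Jensen's inequality, applied to the conditional law reweighted by $W$, gives $v^{p-1}\le\E[W^p\mid x]$. The same bounds hold for $B$, so $\Prob(G^c)=\mco(n^{1-p})$.

Finally, $(A+B)/2\le\max(A,B)$ implies $h\le\frac12(|\log A|+|\log B|)$. Let $W_1,\dots,W_n$ be the weights averaged in $A$. Using $\log A\le qA^{1/q}$ when $A\ge1$, and concavity of the logarithm when $A<1$, we get
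\[
|\log A|\le qA^{1/q}+\frac1n\sum_{j=1}^n|\log W_j|.
\]
Since $\E[A]=1$ and $B$ has the same law as $A$, this gives $\|h\|_{L^q}\le q+\|\log W\|_{L^q}$ for every $n$. H\"older's inequality now yields, for $k=1,2$,
\[
\E[h^k\one_{G^c}]\le\|h\|_{L^q}^k\,\Prob(G^c)^{1-k/q}=\mco\big(n^{-(p-1)(1-k/q)}\big).
\]
Adding this to \eqref{eq:good} proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{apss}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: intrinsic dimension and computational cost.
\emph{Statistical Science}, 32:405--431, 2017. arXiv:1511.06196.

\bibitem{bk}
L.~E. Baum and M.~Katz.
Convergence rates in the law of large numbers.
\emph{Transactions of the American Mathematical Society}, 120:108--123, 1965.

\bibitem{giles}
M.~B. Giles.
Multilevel Monte Carlo methods.
\emph{Acta Numerica}, 24:259--328, 2015.

\bibitem{ghi}
T.~Goda, T.~Hironaka, and T.~Iwamoto.
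Multilevel Monte Carlo estimation of expected information gains.
\emph{Stochastic Analysis and Applications}, 38:581--600, 2020. arXiv:1811.07546.

\bibitem{ghkf}
T.~Goda, T.~Hironaka, W.~Kitade, and A.~Foster.
Unbiased MLMC stochastic gradient-based optimization of Bayesian experimental designs.
\emph{SIAM Journal on Scientific Computing}, 44:A286--A311, 2022. arXiv:2005.08414.

\bibitem{apt}
D.~Greenberg, M.~Nonnenmacher, and J.~Macke.
Automatic posterior transformation for likelihood-free inference.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem{hggt}
T.~Hironaka, M.~B. Giles, T.~Goda, and H.~Thom.
Multilevel Monte Carlo estimation of the expected value of sample information.
\emph{SIAM/ASA Journal on Uncertainty Quantification}, 8:1236--1259, 2020. arXiv:1909.00549.

\bibitem{ig}
K.~Ishikawa and T.~Goda.
Efficient debiased evidence estimation by multilevel Monte Carlo sampling.
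In \emph{Uncertainty in Artificial Intelligence}, 2021. arXiv:2001.04676.

\bibitem{maurer}
A.~Maurer.
A bound on the deviation probability for sums of non-negative random variables.
\emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), Article 15, 2003.

\bibitem{rg}
C.-H. Rhee and P.~W. Glynn.
Unbiased estimation with square root convergence for SDE models.
\emph{Operations Research}, 63:1026--1043, 2015.

\bibitem{sc}
Y.~Shi and R.~Cornish.
On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models.
In \emph{International Conference on Artificial Intelligence and Statistics}, PMLR 130:3925--3933, 2021.

\bibitem{yxh}
X.~Yang, Y.~Xiong, and Z.~He.
Leveraging nested MLMC for sequential neural posterior estimation with intractable likelihoods.
arXiv:2401.16776, 2024.

\end{thebibliography}

\end{document}
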